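\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\bx}{\mathbf{x}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Vol}{Vol}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\begin{document}
\title{Optimal Dictionaries for Manifold Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

A manifold in a high dimensional space is commonly approximated by a union of simple pieces, such as planes, spheres or polynomial patches. Richer pieces cost more parameters each, but fewer of them are needed. In this article we find the best trade-off between the two, over all semialgebraic dictionaries of pieces and all partitions. For $C^s$ manifolds of dimension $d$ in $\RR^D$, with $m(D-d)$ parameters per piece and $D>(m+2)d$, the optimal number of pieces for accuracy $\epsilon$ is $\epsilon^{-\alpha}$ up to logarithms, where $\alpha$ solves an explicit lattice point problem. As $D$ grows, any improvement on the exponent $d/2$ of tangent planes costs about $(2d+1)D$ parameters per piece, and the exponent $d/q$ costs as much as a full Taylor polynomial of degree $q-1$. For $C^3$ manifolds the whole trade-off has a closed form. We also obtain the sharp approximation exponent of local PCA with any number of components. In every codimension, we determine the best rate of decay of the error to within one power of the number of pieces.

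\section{Introduction}

Many methods of dimensionality reduction assume that data in $\RR^D$ lie near a manifold $M$ of dimension $d\ll D$. To obtain fitted values, one divides the space into cells and fits a simple shape in each cell. The collection of allowed shapes is called a dictionary. Planes are the usual choice, as in local principal components analysis (PCA) \citep{KL} and geometric multiresolution analysis \citep{ACM}. They reach accuracy $\epsilon$ with $O(\epsilon^{-d/2})$ pieces, each having about $(d+1)D$ parameters. Quadratic patches need only $O(\epsilon^{-d/3})$ pieces, but each has about $\binom{d+2}{2}D$ parameters.

\citet{LMD} proposed spheres, or {\em spherelets}, as a way to have both few pieces and few parameters per piece. Their covering number bound has exponent $d/3$ on the part of $M$ that is nearly umbilical, and $d/2$ on the rest. They showed by examples of plane curves that their bounds can be attained. They closed by asking how the dictionary might be enlarged without losing parsimony, and how the partition should be chosen. Behind both questions is a more basic one. {\em Given a budget of parameters per piece, what is the best that any dictionary and any partition can do?}

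As an illustration, consider $C^3$ surfaces in $\RR^{100}$. A plane has $294$ parameters, a sphere has $392$, and a quadratic patch has $588$. Planes need order $\epsilon^{-1}$ pieces, and quadratic patches need order $\epsilon^{-2/3}$. Our results show that no dictionary with fewer than $480$ parameters has a worst-case exponent below $1$. With $490$ parameters the exponent drops to $5/6$, and it cannot drop again before $576$. The dictionary that gives $5/6$ consists of quadratic patches with one monomial deleted, fitted on long thin cells.

The same pattern holds in general. Give the $i$th local coordinate a weight $w_i$, use cells with sides $\epsilon^{w_i}$, and keep the Taylor monomials of total weight less than one. Then choose the weights to minimize the number of cells within the budget. Our main theorem says that when the codimension is large, nothing does better. The competing pieces may depend nonlinearly on their parameters, and the cells may be curved or disconnected. We assume only that the dictionary is semialgebraic. Some assumption of this kind is needed, since otherwise one real parameter could encode any number of them.

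The construction belongs to a well known family. Anisotropic piecewise polynomials are surveyed by \citet{CM}, and \citet{DKS} find the optimal order for piecewise constants on convex partitions. Local polynomials of full degree are used for manifold estimation by \citet{AL}, and \citet{CPR} give upper bounds for unions of $d$-planes. Closest to our construction is work on library widths \citep{Tem}, where \citet{BCD} and \citet{GJ} bound from above the number of affine spaces needed to approximate a solution manifold, using truncated Taylor expansions on anisotropic boxes. What is new here is the matching lower bound, which holds for every dictionary, and the evaluation of the resulting exponent. We know of no earlier sharp bound even for affine spaces of arbitrary fixed dimension.

The lower bound comes from singularity theory. We show that on a generic manifold, the region fitted by one piece lies in the set where all polynomials in a space of codimension $m$ are small. \citet{dFEM} bounded the log canonical threshold of an ideal of given colength by degenerating it to a monomial ideal. They relied on the semicontinuity theorem of \citet{DK} and the formula of \citet{How}; see also \citet{Kol}, where the same lattice point problem appears. We use their degeneration and turn it into a bound on real volumes that is uniform over the dictionary. Two further arguments handle finite smoothness and low codimension. Throughout, $d$, $D$ and the dictionary are fixed, and $\epsilon\to0$.

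Section 2 introduces monomial patches and computes their exponent. Section 3 states the lower bounds, Section 4 gives examples, and Section 5 lists open problems. The results of Section 2 are proved in the Appendix, and those of Section 3 in the Supplementary Materials.

\section{Monomial Patches}

\subsection{Construction}

Let $1\le d<D$ and $s\in\{2,3,\dots,\infty\}$, with $1/\infty=0$. Manifolds are compact, $d$-dimensional, embedded in $\RR^D$ and without boundary. A set is {\em semialgebraic} if it is a finite union of sets defined by finitely many polynomial equations and inequalities.

\begin{definition}
Let $\Theta$ be a semialgebraic set of dimension at most $P$. The nonempty fibres $B_\theta\subset\RR^D$ of a semialgebraic subset of $\Theta\times\RR^D$ form a {\em dictionary $\cB$ with $P$ parameters}, and are called its pieces. The dictionary has {\em piece dimension} $k$ if every piece has dimension at most $k$. The covering number $N_\cB(\epsilon,M)$ is the least $K$ for which there are $B_1,\dots,B_K\in\cB$ with $\dist(x,B_1\cup\dots\cup B_K)\le\epsilon$ for all $x\in M$.
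\end{definition}

This is the covering number of \citet{LMD}, since the best partition assigns each point to its nearest piece. The dictionary $\cH_k$ of $k$-dimensional affine subspaces has $(k+1)(D-k)$ parameters. The dictionary of $d$-spheres has $(d+2)(D-d)$.

For weights $w\in(0,\infty)^d$, put $|w|=\sum_iw_i$ and
$$A(w)=\{a\in\NN^d:\langle a,w\rangle<1\},\qquad \NN=\{0,1,2,\dots\}.$$
We identify $a$ with the monomial $x^a$. The set $A(w)$ is a {\em lower set}, meaning that it contains the divisors of each of its monomials.

\begin{definition}
For an integer $m\ge1$, let
\begin{equation}\label{eq:alpha}
\alpha_s(m)=\min\big\{|w|:\ w\in(0,\infty)^d,\ \ w_i\ge 1/s\text{ for all }i,\ \ \#A(w)\le m\big\}.
\end{equation}
\end{definition}

The constraint $\#A(w)\le m$ is closed and forces $w_i\ge1/m$. Replacing $w_i$ by $\min(w_i,1)$ does not change $A(w)$. Hence the minimum is attained, $\alpha_s(m)\le d$, and $\alpha_s(m)=\alpha_\infty(m)$ when $s\ge m$.

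Fix a minimizer $w$. A {\em monomial patch} is a graph
$$\Big\{\Big(x,\sum_{a\in A(w)}c_ax^a\Big):x\in\RR^d\Big\},\qquad c_a\in\RR^{D-d},$$
or its image under a permutation of the coordinates of $\RR^D$. These patches form a dictionary $\mathcal G_w$ with $m(D-d)$ parameters. To fit $M$, we write it locally as a graph, cut the domain into boxes with sides of order $\epsilon^{w_i}$, and on each box keep the Taylor terms indexed by $A(w)$.

\begin{proposition}\label{prop:upper}
For every $C^s$ manifold $M$ there is a constant $C$ such that $N_{\mathcal G_w}(\epsilon,M)\le C\epsilon^{-\alpha_s(m)}$ for $0<\epsilon\le1$. If $m\le D$, the same bound holds for $\cH_{m-1}$.
\end{proposition}

\subsection{Values of the Exponent}

For real $t\ge0$, write $g_d(t)=t(t+1)\cdots(t+d-1)/d!$. When $q$ is an integer, $g_d(q)=\binom{q+d-1}{d}$ is the number of monomials of degree less than $q$.

\begin{theorem}\label{thm:values}
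The exponent \eqref{eq:alpha} has the following properties.
\begin{enumerate}
\item[(i)] $m\ge g_d\big(d/\alpha_s(m)\big)$. Consequently, for an integer $1\le q\le s$, we have $\alpha_s(m)\le d/q$ if and only if $m\ge\binom{q+d-1}{d}$. Also
$$(d!\,m)^{1/d}-d\le d/\alpha_\infty(m)\le(d!\,m)^{1/d}.$$
\item[(ii)] $\alpha_s(m)=d/2$ for $d+1\le m\le2d$. If $s\ge3$, then $\alpha_s(2d+1)\le d/2-1/6$.
\item[(iii)] For $j=0,\dots,d$, let $\varphi_j(n)=n(2d+2j+1-3n)/2$ and
$$m_j=d+1+\min\big\{\varphi_j(j),\ \varphi_j(\lfloor(d+j)/2\rfloor)\big\}.$$
If $m\ge d+1$, then $\alpha_3(m)=d/2-j/6$, where $j$ is the largest index with $m_j\le m$.
\end{enumerate}
\end{theorem}

\begin{remark}
Comparing $\#A(w)$ with the volume of a simplex gives $m\ge(d/\alpha_s(m))^d/d!$, which is the estimate used by \citet{dFEM}. Part (i) is a sharp form of it. When $|w|=1$ it gives $\#A(w)\ge\frac12\binom{2d}{d}$. For comparison, \citet{Kol} records the bound $\frac1d\binom{2d}{d}$ for the corresponding closed simplex.
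\end{remark}

\section{Manifold Approximation}

\subsection{Covering Numbers}

Put $L(\epsilon)=1+\log(1/\epsilon)$. A set of $C^s$ manifolds is called open or dense if it is so in the space of $C^s$ embeddings of each fixed compact smooth $d$-manifold.

\begin{theorem}[Optimality]\label{thm:main}
Let $\cB$ be any dictionary with $P$ parameters and piece dimension $k$. Let $m\ge1$ be an integer with
\begin{equation}\label{eq:budget}
P<(m+1)(D-d-k).
\end{equation}
Then for a dense set of $C^s$ manifolds $M$ there is $c=c(M,\cB)>0$ such that
\begin{equation}\label{eq:lower}
N_\cB(\epsilon,M)\ge c\,\epsilon^{-\alpha_s(m)}L(\epsilon)^{-\kappa}\qquad\text{for all }0<\epsilon\le1.
\end{equation}
If $s\ge m$, this holds on an open dense set with $\kappa=d-1$. If $s<m$, it holds with $\kappa=(2s+3)d$.
\end{theorem}

To compare the upper and lower bounds, define the best exponent available with $P$ parameters,
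$$e_s(P)=\inf_\cB\ \sup_M\ \limsup_{\epsilon\to0}\frac{\log N_\cB(\epsilon,M)}{\log(1/\epsilon)}.$$
Here $\cB$ ranges over dictionaries with $P$ parameters and piece dimension $d$, and $M$ over $C^s$ manifolds. Proposition \ref{prop:upper} and Theorems \ref{thm:values} and \ref{thm:main} give the following at once.

\begin{corollary}\label{cor:tradeoff}
If $m(D-d)\le P<(m+1)(D-2d)$, then
$$e_s(P)=\alpha_s(m).$$
If $s\ge3$, the least $P$ with $e_s(P)<d/2$ lies between $(2d+1)(D-2d)$ and $(2d+1)(D-d)$. For an integer $2\le q\le s$, the least $P$ with $e_s(P)\le d/q$ lies between $\binom{q+d-1}{d}(D-2d)$ and $\binom{q+d-1}{d}(D-d)$.
\end{corollary}

The first range contains $P=m(D-d)$ as soon as $D>(m+2)d$. Of the $D-d$ budgets with $\lfloor P/(D-d)\rfloor=m$, it omits at most $(m+1)d$, however large $D$ is.

The proof bounds the volume that one piece can fit. It therefore applies to the mean squared error (MSE) as well.

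\begin{corollary}\label{cor:mse}
The manifolds in Theorem \ref{thm:main} can be taken to have the following property. If a distribution $\rho$ on $M$ has a density bounded away from zero, then there is $c>0$ such that every union $\widehat M$ of $K\ge2$ pieces satisfies
$$\int\dist^2(x,\widehat M)\,d\rho(x)\ge c\,(K\log^\kappa K)^{-2/\alpha_s(m)}.$$
\end{corollary}

This holds for any estimator with $K$ pieces, whatever the sample size. Monomial patches achieve $O(K^{-2/\alpha_s(m)})$. The next result concerns the shape of an optimal partition.

\begin{proposition}\label{prop:round}
Assume \eqref{eq:budget}, and let $q$ be the largest integer with $\binom{q+d-1}{d}\le m$. Each $M$ in an open dense set of $C^\infty$ manifolds has a nonempty open subset in which every geodesic ball lying within $\epsilon$ of one piece has radius at most $C\epsilon^{1/q}$.
\end{proposition}

Thus cells of bounded aspect ratio cannot give an exponent below $d/q$. All the exponents strictly between two consecutive Taylor exponents require cells that become thinner as $\epsilon\to0$.

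\subsection{Local PCA}

Keeping $k$ components in local PCA amounts to using the dictionary $\cH_k$. Here genericity can be replaced by a condition that is checked at one point.

\begin{theorem}\label{thm:pca}
Let $k\ge1$ and let $M$ be a $C^{k+1}$ manifold. Suppose that for some local parametrization $f$, the vectors $\partial^af(0)$, $1\le|a|\le k+1$, are linearly independent. Then
$$c\,\epsilon^{-\alpha_\infty(k+1)}L(\epsilon)^{1-d}\le N_{\cH_k}(\epsilon,M)\le C\epsilon^{-\alpha_\infty(k+1)},\qquad0<\epsilon\le1.$$
The same bounds hold for an open dense set of $C^{k+1}$ manifolds whenever $D>(k+2)d+k$.
\end{theorem}

In particular, $2d-1$ components give the same exponent as $d$ components, and $2d$ components give a better one.

\subsection{Arbitrary Codimension}

In low codimension a piece can fit part of $M$ merely by crossing it, and monomial patches on boxes need not be optimal. The possible gain is limited. It is best expressed through $1/e_s(P)$, which is the power of $K^{-1}$ in the error of $K$ pieces.

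\begin{theorem}\label{thm:all}
Let $D>d$, $P\ge D-d$ and $m=\lfloor P/(D-d)\rfloor$. Then
$$\frac1{\alpha_s(m)}\le\frac1{e_s(P)}\le\frac1{\alpha_s(m)}+1.$$
In particular, $1/e_\infty(P)$ differs from $(d!\,m)^{1/d}/d$ by at most $1$.
\end{theorem}

So as the budget grows, Taylor patches are asymptotically optimal in every codimension, including for hypersurfaces.

\begin{remark}
The added $1$ cannot be replaced by a smaller absolute constant. For $D=d+1$ and $P=1$ we have $\alpha_s(1)=d$, while $O(1/\epsilon)$ parallel hyperplanes come within $\epsilon$ of every point of $M$. The gap is then at least $1-1/d$.
\end{remark}

\section{Applications and Examples}

{\bf The class $C^3$.} For the class studied by \citet{LMD}, the optimal exponent descends from $d/2$ to $d/3$ in $d$ steps of size $1/6$. The exponent $d/2-j/6$ costs about $m_jD$ parameters per piece, with $m_j$ given by Theorem \ref{thm:values}(iii).
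\begin{center}
\begin{tabular}{c|l}
$d$ & $m_0,m_1,\dots,m_d$\\ \hline
1 & 2, 3\\
2 & 3, 5, 6\\
3 & 4, 7, 9, 10\\
4 & 5, 9, 11, 14, 15\\
10 & 11, 21, 30, 38, 39, 46, 47, 55, 56, 65, 66
\end{tabular}
\end{center}

{\bf Spheres and ellipsoids.} Spheres have the budget $m=d+2$, which reaches $2d+1$ only when $d=1$. For curves in $\RR^D$ with $D\ge6$, circles have exponent $1/3$ and are optimal for their budget. Ellipsoids, suggested by \citet{LMD} as a next step, add only $O(d^2)$ parameters. For $d\ge2$ and large $D$, neither dictionary improves on the exponent $d/2$ for a generic smooth manifold. This does not rule out large gains in the constant.

{\bf Neural charts.} Fix a ReLU network architecture with $d$ inputs, $D$ outputs and $P$ weights and biases. The images of the resulting maps form a dictionary with $P$ parameters and piece dimension $d$. In the range of Corollary \ref{cor:tradeoff}, an atlas of such networks cannot have a better worst-case exponent than monomial patches with the same budget, whatever the depth.

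{\bf Shifted images.} Let $I$ be a real trigonometric polynomial on the two-dimensional torus, whose Fourier coefficients are nonzero at all $n\in\NN^2$ with $1\le|n|\le k+1$. Its translates $f(x)=I(\cdot+x)$ form a surface $M$. A relation $\sum_{1\le|a|\le k+1}c_a\partial^af(0)=0$ makes the polynomial $\sum c_a(\mathrm in)^a$ vanish on $\{n\in\NN^2:|n|\le k+1\}$, so all $c_a$ are zero. Theorem \ref{thm:pca} therefore applies. With $k=2,3,4,5$ components, the exponents are $1$, $1$, $5/6$ and $2/3$. Only the lower bound for $k=4$ is not in Theorem \ref{thm:values}. If $w_1\le w_2$ and $|w|<1$, then $A(w)$ contains $1,x_1,x_2,x_1^2,x_1x_2$. Excluding $x_1^3$ and $x_2^2$ then forces $|w|\ge5/6$.

\section{Discussion}

Our bounds leave two gaps. The first is the logarithmic factor. Regions such as $\{|x_1x_2|\le\epsilon\}$ have logarithmically more volume than any box inside them, and we have not determined whether a covering can exploit this. The second is the exact value of $e_s(P)$ for budgets outside the ranges in Corollary \ref{cor:tradeoff}. This includes all budgets when $D\le3d$, and there Theorem \ref{thm:all} gives only an interval.

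The construction also uses knowledge of $M$. It would be useful to have an efficient algorithm that finds the thin cells from noisy samples, since Proposition \ref{prop:round} shows that partitions into round cells will not do. Finally, our patches need not meet along their boundaries. The lower bounds apply to connected approximations too, but we have not shown that the same exponents are attained when the pieces must join continuously.

\section{Appendix}

\subsection{Monomial patches}

\begin{proof}[Proof of Proposition \ref{prop:upper}]
The manifold is covered by finitely many sets which, after permuting coordinates, are images of closed cubes under $C^s$ maps $f(x)=(x,g(x))$. Let $r=\min(s,m)$. Then $w_i\ge1/r$, so every $a\in A(w)$ has $|a|<r$. For $0<t\le1$, cut each cube into $O(t^{-|w|})$ boxes with sides at most $t^{w_i}$.

On a box with corner $y$, the Taylor polynomial of $g$ of degree $r-1$ has error $O(t)$. Each term with $a\notin A(w)$ is $O(t^{\langle a,w\rangle})=O(t)$. Hence
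$$g(x)=\sum_{a\in A(w)}\frac{\partial^ag(y)}{a!}(x-y)^a+O(t).$$
Since $A(w)$ is a lower set, the sum is a combination of the $x^a$ with $a\in A(w)$, and its graph is a monomial patch. The same expansion of $f$ shows that the image of the box is within $O(t)$ of $f(y)+\operatorname{span}\{\partial^af(y):0\ne a\in A(w)\}$, which has dimension at most $m-1$. Take $t$ to be a small multiple of $\epsilon$.
\end{proof}

\subsection{The lattice point problem}

\begin{proof}[Proof of Theorem \ref{thm:values}]
(i) For $v\in(0,\infty)^d$ with mean $1$ and $t\ge0$, let $n_v(t)=\#\{a\in\NN^d:\langle a,v\rangle<t\}$. We show that $n_v(t)\ge g_d(t)$. Taking $t=d/|w|$ and $v=tw$ then gives the inequality.

For $d=1$, $n_v(t)=\lceil t\rceil\ge t$. For $d\ge2$, let $u=v_d\in[1,d)$ be the largest weight, and let $\lambda=(d-u)/(d-1)$ be the mean of the others. Write $g=g_{d-1}$. Separating $a_d=0$ from $a_d\ge1$ and using induction on $d$, we get
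$$n_v(t)\ge g(t/\lambda)+n_v((t-u)_+).$$
By iteration, it suffices to prove
\begin{equation}\label{eq:pascal}
g_d(t)-g_d((t-u)_+)\le g(t/\lambda).
\end{equation}
Both $g$ and $g_d$ are increasing and convex on $[0,\infty)$ and vanish at $0$. They satisfy
$$g_d(t)=\frac{t+d-1}{d}\,g(t),\qquad g_d(t-1)=\frac{t-1}{d}\,g(t).$$

Suppose $t\le u$. Since $(u+d-1)(d-u)=d(d-1)-u(u-1)$, we have $(t+d-1)/d\le1/\lambda$. So $g_d(t)\le g(t)/\lambda\le g(t/\lambda)$.

Suppose $t>u$. Fix $t$ and regard the two sides of \eqref{eq:pascal} as functions of $u\in[1,\min(t,d))$. The left side is concave, the right side is convex, and they agree at $u=1$. Their derivatives at $u=1$ are
$$\frac{g(t)+(t-1)g'(t)}{d}\qquad\text{and}\qquad\frac{tg'(t)}{d-1}.$$
The first is at most the second exactly when $(d-1)g(t)\le(t+d-1)g'(t)$. This holds because $g'(t)/g(t)=\sum_{i=0}^{d-2}(t+i)^{-1}$, and \eqref{eq:pascal} follows.

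The weights $w_i=1/q$ have $\#A(w)=g_d(q)$, which gives the stated equivalence. The upper bound on $d/\alpha_\infty(m)$ follows from $g_d(t)\ge t^d/d!$. For the lower bound, let $q$ be the largest integer with $g_d(q)\le m$. Then $d/\alpha_\infty(m)\ge q$ and $m<g_d(q+1)\le(q+d)^d/d!$.

(ii) The weights $(1/2,\dots,1/2)$ and $(1/3,1/2,\dots,1/2)$ have $d+1$ and $2d+1$ monomials, which gives the upper bounds. It remains to show that $|w|<d/2$ implies $\#A(w)\ge2d+1$. Order the weights increasingly. If $w_1+w_d<1$, as is always the case for $d\le2$, then $A(w)$ contains $1$, all $x_i$ and all $x_1x_i$.

Otherwise $w_2+\dots+w_{d-1}<(d-2)/2$. By induction, $A(w)$ contains $2d-3$ monomials in $x_2,\dots,x_{d-1}$. Since $w_1\le w_2<1/2$, it also contains $x_1$, $x_1^2$ and $x_1x_2$. We need one more. If $w_d<1$, take $x_d$. If $w_1<1/3$, take $x_1^3$. In the remaining case, $\sum_i(1/2-w_i)>0$ has one term at most $-1/2$ and all terms at most $1/6$. So at least four weights are below $1/2$, and we take $x_1x_3$.

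(iii) Let $w\in[1/3,1]^d$ be a minimizer, so that $|w|\le d/2$. Only monomials of degree at most two can lie in $A(w)$. No weight lies in $(2/3,1)$, since lowering it to $2/3$ would not change $A(w)$.

Draw $t$ uniformly from $[0,1/6]$. Round each weight $w_i\le2/3$ to $1/3$ if $w_i<1/2-t$, to $2/3$ if $w_i>1/2+t$, and to $1/2$ otherwise. This preserves the mean of each weight and every inequality $w_i+w_l\ge1$, so it does not enlarge $A(w)$. Hence some minimizer has all weights in $\{1/3,1/2,2/3,1\}$. If one weight is $1$, another is $1/3$, because $|w|\le d/2$. Changing both to $2/3$ preserves $|w|$, adds one linear monomial and removes at least one quadratic monomial. So we may assume that no weight is $1$.

Suppose $n$ weights equal $1/3$ and $n-j$ equal $2/3$. The other $d+j-2n$ equal $1/2$, and $0\le j\le n\le(d+j)/2$. Then $|w|=d/2-j/6$ and
$$\#A(w)=d+1+\frac{n(n+1)}2+n(d+j-2n)=d+1+\varphi_j(n).$$
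As $\varphi_j$ is concave, the least value of this count for given $j$ is $m_j$.
\end{proof}

\newpage
\section*{Supplementary Materials}

Throughout, $\alpha=\alpha_s(m)$. The letters $c$ and $C$ denote positive constants that may change from line to line. They do not depend on $\epsilon$, or on the member of any family under discussion. Polynomials carry the Euclidean norm of their coefficients.

\section{A Volume Inequality}

\subsection{Published results used}

A {\em family} is the collection of fibres of one semialgebraic set. We use the following basic facts \citep{vdD}. Sets defined from semialgebraic sets by first order formulas are semialgebraic, and choice functions can be taken semialgebraic. A nonempty semialgebraic $S\subset\RR^n$ has $\dim(\overline S\setminus S)<\dim S$ and $\dim\partial S<n$. A semialgebraic function is $C^1$ off a set of lower dimension. In a family, subsets of the line have boundedly many components, and functions of one variable are continuous and monotone on each of boundedly many intervals. A family cuts out at most $Cn^C$ subsets from any $n$ points. Finally, a nonnegative semialgebraic function of $\epsilon>0$ either vanishes near $0$ or is asymptotic to $c\epsilon^\gamma$ for some $\gamma$.

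We also need three deeper results.
\begin{enumerate}
\item[(T)] {\em Tubes} \citep{Won,YC}. Let $Z$ range over a family of subsets of $\RR^n$ of dimension at most $l<n$. In any ball of radius $r$, the points within $t$ of $Z$ occupy a fraction at most $C(t/r)^{n-l}$ of the volume.
\item[(Y)] {\em The Yomdin--Gromov lemma} \citep{Gro,PW}. Fix $r\ge1$ and a family of subsets of $[0,1]^d$. Each member is the union of the images of at most $C$ maps of class $C^r$, defined on cubes $(0,1)^l$ with $l\le d$, whose partial derivatives of order at most $r$ are bounded by $1$.
\item[(S)] {\em Semicontinuity} \citep[Theorem 0.2(2), applied to $\log\|F\|$]{DK}. Let $F_j\to F\not\equiv0$ be polynomial maps $\CC^d\to\CC^n$ of bounded degree, and let $0<\gamma<\gamma'$. If $\|F\|^{-2\gamma'}$ is integrable near a compact set $\Omega$, then $\|F_j\|^{-2\gamma}\to\|F\|^{-2\gamma}$ in $L^1$ of a neighborhood of $\Omega$.
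\end{enumerate}

Volume is not a semialgebraic function of parameters, so we introduce a substitute. For a subset $E$ of the one-point space $[0,1]^0$, let $b(E)=\#E$. For $E\subset[0,1]^d$ with slices $E_t=\{x':(t,x')\in E\}$, let
$$b(E)=\sup\big\{\lambda\cdot\mathrm{length}(I):\ I\subset[0,1]\text{ an interval},\ b(E_t)\ge\lambda\text{ for all }t\in I\big\}.$$
In a family, $b(E)$ is a semialgebraic function of the parameter.

\begin{lemma}\label{lem:b}
In a family of subsets of $[0,1]^d$, we have $b(E)\le\Vol(E)\le C\,b(E)L(b(E))^{d-1}$. The right side is read as $0$ when $b(E)=0$.
\end{lemma}

\begin{proof}
The first inequality follows by induction from Fubini's theorem. Put $\Phi_j(t)=\int_0^tL(\lambda)^jd\lambda$, which is increasing and comparable to $tL(t)^j$ on $(0,1]$. We show that $\Vol(E)\le C\Phi_{d-1}(b(E))$. For $d=1$, the set $E$ consists of boundedly many intervals, each of length at most $b(E)$. For $d\ge2$, the set $\{t:b(E_t)\ge\lambda\}$ consists of boundedly many intervals, each of length at most $b(E)/\lambda$. By induction,
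$$\Vol(E)\le C\int_0^1\Phi_{d-2}(b(E_t))\,dt\le C\int_0^1L(\lambda)^{d-2}\min\Big(1,\frac{b(E)}\lambda\Big)d\lambda\le C\Phi_{d-1}(b(E)).\qedhere$$
\end{proof}

\subsection{Sets on which interpolation is unstable}

Let $\nu(x)=(x^a)_{|a|\le m}$. For $\bx=(x_0,\dots,x_m)\in(\RR^d)^{m+1}$, let $\eta(\bx)$ be the smallest singular value of the matrix with columns $\nu(x_0),\dots,\nu(x_m)$. It is positive exactly when the points are distinct. In that case, any scalar or vector data of Euclidean norm $t$ at these points have an interpolant of degree at most $m$ and norm at most $t/\eta(\bx)$.

\begin{proposition}\label{prop:vol}
Let $0<\epsilon\le1$ and $y\in[0,1]^d$. Let $E\subset[0,1]^d$ be measurable, with $\|x-y\|_\infty\le\epsilon^{1/s}$ on $E$ and $\eta\le\epsilon$ on $E^{m+1}$. Then $\Vol(E)\le C\epsilon^\alpha L(\epsilon)^{d-1}$, where $C=C(d,s,m)$.
\end{proposition}

\begin{proof}
{\em Step 1: reduction to a sublevel set.} We may assume that $E$ is closed. We claim that $\nu(E)$ is within $\sqrt{m+1}\,\epsilon$ of an $m$-dimensional linear space $W$. This is clear if $\nu(E)$ spans at most $m$ dimensions. Otherwise choose $x_1,\dots,x_m\in E$ to maximize $V=\|\nu(x_1)\wedge\dots\wedge\nu(x_m)\|>0$, and let $W$ be the span of these vectors. For $x_0\in E$, let $\sigma_0\ge\dots\ge\sigma_m=\eta(\bx)$ be the singular values of the matrix above. Then $V\dist(\nu(x_0),W)=\sigma_0\cdots\sigma_m$. Moreover, $(\sigma_0\cdots\sigma_{m-1})^2$ is at most the sum of the principal $m\times m$ minors of the Gram matrix, hence at most $(m+1)V^2$. The claim follows.

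Regard an orthonormal basis of $W^\perp$ as polynomials $p_1,\dots,p_n$, where $n=\binom{m+d}{d}-m\ge1$. Put
$$F(z)=\big(p_1(z),\dots,p_n(z),(z_1-y_1)^s,\dots,(z_d-y_d)^s\big),$$
omitting the last $d$ entries if $s=\infty$. Then $\|F\|\le C\epsilon$ on $E$. As the orthonormal system and $y$ vary, $F$ ranges over a compact semialgebraic set $\mathcal K$ of nonzero polynomial maps. It suffices to prove the stated bound for
$$E_{F,\epsilon}=\{x\in[0,1]^d:\|F(x)\|\le\epsilon\},$$
uniformly in $F\in\mathcal K$.

{\em Step 2: complex volume.} Fix $0<\gamma<\alpha$. We first show that $\|F\|^{-2\gamma}$ is integrable near each $z_0\in\CC^d$, using the degeneration of \citet{dFEM}. We may assume $F(z_0)=0$. If $s<\infty$, this forces $z_0=y$.

Choose positive integers $\omega_i$ such that the numbers $\langle a,\omega\rangle$, $|a|\le m$, are distinct. The complex span of the $p_i(z_0+\cdot)$ has codimension $m$ among polynomials of degree at most $m$. By Gaussian elimination it has a basis
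$$q_a(z)=z^a+\text{terms of larger $\omega$-weight},\qquad a\in J_0,$$
where $J_0$ omits exactly $m$ of the indices with $|a|\le m$, among them $0$. Let $J$ consist of $J_0$ and, if $s<\infty$, the monomials $z_i^s$. For $t>0$ write $t^\omega z=(t^{\omega_i}z_i)_i$. Let $F_t$ have entries $t^{-\langle a,\omega\rangle}q_a(t^\omega z)$ and, if $s<\infty$, $z_i^s$. As $t\to0$, $F_t$ tends to a map $F_0$ whose entries are the monomials in $J$.

Suppose $0<|z_i|<1$ for all $i$. Put $u_i=-\log|z_i|$, $\lambda=\min_{a\in J}\langle a,u\rangle>0$ and $w=u/\lambda$. Then $A(w)$ is disjoint from $J$. So $w_i\ge1/s$, and $A(w)$ has at most $m$ elements of degree at most $m$. An element of degree at least $m$ would have divisors in $A(w)$ of each degree $0,\dots,m$, which is impossible. Thus $\#A(w)\le m$, and $|w|\ge\alpha$ by \eqref{eq:alpha}. It follows that
$$|z_1\cdots z_d|=\exp(-\lambda|w|)\le\exp(-\lambda\alpha)\le\|F_0(z)\|^\alpha.$$
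Hence $\|F_0\|^{-2\gamma'}$ is integrable near $0$ for every $0<\gamma'<\alpha$. By (S), $\|F_t\|^{-2\gamma}$ is integrable near $0$ for some $t>0$. For this fixed $t$, $\|F_t(z)\|$ is comparable to $\|F(z_0+t^\omega z)\|$. This proves integrability near $z_0$.

Let $\Omega\subset\CC^d$ be the closed polydisc of radius $\exp(d)$ about $0$. Since $\gamma<\alpha$ was arbitrary, (S) shows that $\int_\Omega\|F\|^{-2\gamma}$ is continuous on $\mathcal K$, and hence bounded. By Markov's inequality,
\begin{equation}\label{eq:complex}
\Vol_{2d}\{z\in\Omega:\|F(z)\|\le t\}\le Ct^{2\gamma}\qquad(F\in\mathcal K,\ t>0).
\end{equation}

{\em Step 3: real volume.} Fix $r\ge2$, and suppose $v=\Vol(E_{F,\epsilon})>0$. By (Y) and the area formula, there are a map $\phi:(0,1)^d\to E_{F,\epsilon}$ with derivatives up to order $r$ bounded by $1$, and a point $u_0$ with $|\det\phi'(u_0)|\ge cv$. Let $T$ be the Taylor polynomial of $\phi$ at $u_0$ of degree $r-1$, and put $h=\epsilon^{1/r}/4$.

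Some cube of side $h$ with corner $u_0$ lies in $(0,1)^d$. On it $\|T-\phi\|\le C\epsilon$, and therefore $\|F\circ T\|\le C\epsilon$. The polynomial map $F\circ T$ has bounded degree. By rescaling and equivalence of norms, $\|F\circ T\|\le C\epsilon$ also holds on the complex polydisc $\Delta$ of radius $h$ about $u_0$. The bounds on the derivatives of $\phi$ give $T(\Delta)\subset\Omega$.

By B\'ezout's theorem, almost every point of $\CC^d$ has at most $r^d$ preimages under $T$. The area formula and the subharmonicity of $|\det T'|^2$ in each variable give
$$\Vol_{2d}T(\Delta)\ge r^{-d}\int_\Delta|\det T'|^2\ge r^{-d}(\pi h^2)^d|\det\phi'(u_0)|^2\ge c\,\epsilon^{2d/r}v^2.$$
Comparison with \eqref{eq:complex} yields $v\le C\epsilon^{\gamma-d/r}$, where $C$ depends on $\gamma$ and $r$.

{\em Step 4: the exact power.} The function $b^*(\epsilon)=\sup_{F\in\mathcal K}b(E_{F,\epsilon})$ is semialgebraic. By Step 3 and Lemma \ref{lem:b}, it is $O(\epsilon^{\alpha-\delta})$ for every $\delta>0$. It either vanishes near $0$ or is asymptotic to a multiple of a power of $\epsilon$, so it is $O(\epsilon^\alpha)$. Lemma \ref{lem:b} now gives $\Vol(E_{F,\epsilon})\le C\epsilon^\alpha L(\epsilon)^{d-1}$.
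\end{proof}

\section{Covering Numbers}

Fix a dictionary $\cB$ with $P$ parameters and piece dimension $k$. For a continuous $f:[0,1]^d\to\RR^D$, put
$$E(f,B,y,\epsilon)=\big\{x\in[0,1]^d:\ \dist(f(x),B)\le\epsilon,\ \|x-y\|_\infty\le\epsilon^{1/s}\big\}.$$
We call $f$ {\em $\beta$-hard} if there are $C,\delta>0$ such that
\begin{equation}\label{eq:hard}
\Vol E(f+v,B,y,\epsilon)\le C\epsilon^\beta L(\epsilon)^{d-1}
\end{equation}
for all $B\in\cB$, $y\in[0,1]^d$, $0<\epsilon\le1$ and $v\in\RR^D$ with $\|v\|\le\delta$. This notion depends on $s$. When $s=\infty$ the condition involving $y$ is void. In that case, covering the image of a $\beta$-hard map takes at least $c\epsilon^{-\beta}L(\epsilon)^{1-d}$ pieces.

Let $Z\subset(\RR^D)^{m+1}$ be the set of tuples whose entries all lie in one piece. It is semialgebraic, and
\begin{equation}\label{eq:Z}
\dim Z\le P+(m+1)k.
\end{equation}
Let $\cF$ be the space of polynomial maps $\RR^d\to\RR^D$ of degree at most $m$. We write $f(\bx)=(f(x_0),\dots,f(x_m))$.

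\subsection{Smooth manifolds}

Let $\Sigma$ be the set of $p\in\cF$ such that $p(\bx)\in Z$ for some tuple $\bx$ of distinct points. The next lemma is a dimension count of the kind used for $k$-regular embeddings \citep{BRS}. We need the closure of $\Sigma$ in order to control tuples whose points nearly coincide.

\begin{lemma}\label{lem:sigma}
Under \eqref{eq:budget}, the closure $\overline\Sigma$ is nowhere dense in $\cF$.
\end{lemma}

\begin{proof}
For distinct points, $p\mapsto p(\bx)$ is a linear surjection onto $(\RR^D)^{m+1}$. By \eqref{eq:Z}, the set $\{p:p(\bx)\in Z\}$ has codimension at least $(m+1)(D-k)-P>(m+1)d$. The tuples form a set of dimension $(m+1)d$. Hence $\dim\overline\Sigma=\dim\Sigma<\dim\cF$.
\end{proof}

\begin{lemma}\label{lem:jet}
Let $f$ be $C^m$ near $0\in\RR^d$, and suppose that its Taylor polynomial $p_0$ of degree $m$ is not in $\overline\Sigma$. Then for small $h>0$, the map $x\mapsto f(hx)$ is $\alpha_s(m)$-hard, for each $s$.
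\end{lemma}

\begin{proof}
Choose $\delta>0$ with $\dist(p_0,\Sigma)\ge3\delta$. The Kergin interpolant of $f$ at $\bx$ is
$$\Pi_\bx f(x)=\sum_{j=0}^m\frac1{j!}\,\EE\,f^{(j)}(\lambda_0x_0+\dots+\lambda_jx_j)[x-x_0,\dots,x-x_{j-1}],$$
where $(\lambda_0,\dots,\lambda_j)$ is uniform on the simplex. It lies in $\cF$ and agrees with $f$ at $x_0,\dots,x_m$ \citep{MM}. It tends to $p_0$ as $\bx\to0$. Choose $h\le1$ so that $\|\Pi_\bx f-p_0\|\le\delta$ whenever all $x_i\in[0,h]^d$.

Let $\|v\|\le\delta$. Suppose that distinct points $x_0,\dots,x_m\in[0,h]^d$ satisfy $\dist(f(x_i)+v,B)\le\epsilon$. Pick $y_i\in B$ within $2\epsilon$ of $f(x_i)+v$. There is $p\in\cF$ with $p(x_i)=y_i-f(x_i)-v$ and $\|p\|\le2\sqrt{m+1}\,\epsilon/\eta(\bx)$. Then $\Pi_\bx f+v+p\in\Sigma$, so $\|p\|\ge\delta$. Therefore
\begin{equation}\label{eq:eta}
\eta(\bx)\le2\sqrt{m+1}\,\epsilon/\delta.
\end{equation}
This also holds when two points coincide. For small $\epsilon$, apply Proposition \ref{prop:vol}, with $C\epsilon$ in place of $\epsilon$, to the set $h\cdot E(f(h\,\cdot)+v,B,y,\epsilon)$. For the other $\epsilon$, \eqref{eq:hard} is trivial.
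\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main} for $s\ge m$]
Fix a chart of the underlying manifold, and consider the embeddings whose Taylor polynomial of degree $m$ at the origin of the chart is outside $\overline\Sigma$. They form an open set. It is dense by Lemma \ref{lem:sigma}, since we may add any small element of $\cF$ multiplied by a cutoff function. Lemma \ref{lem:jet} with $s=\infty$ gives \eqref{eq:lower}, because $\alpha_s(m)=\alpha_\infty(m)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:pca}]
Take $m=k+1$. The upper bound is Proposition \ref{prop:upper}. Under the hypothesis on derivatives, the nonconstant coefficients of every $p$ near $p_0$ are linearly independent. Then $(1,p(x))$ is the image of $\nu(x)$ under an injective linear map. So $p$ sends any $k+2$ distinct points to affinely independent points, and $p\notin\Sigma$. Lemma \ref{lem:jet} gives the lower bound. For the last assertion, \eqref{eq:budget} with $P=(k+1)(D-k)$ is equivalent to $D>(k+2)d+k$.
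\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:round}]
We work in the cube $(0,h)^d$ of Lemma \ref{lem:jet}, where geodesic and coordinate distances are comparable. We have $q\le m$ and $\binom{q+d}{d}\ge m+1$. So there are points $z_0,\dots,z_m$ in the unit ball at which polynomials of degree at most $q$ interpolate all data. For a ball with center $y$ and radius $r$ in the cube, rescaling these interpolants shows that $\eta(y+rz_0,\dots,y+rz_m)\ge cr^q$. If the image of the ball is within $\epsilon$ of a piece, \eqref{eq:eta} gives $r^q\le C\epsilon$.
\end{proof}

\subsection{Finite smoothness}

For finite $s$, \eqref{eq:hard} controls only one cube of side $\epsilon^{1/s}$, and a piece could be useful in many such cubes. We prevent this by adding small random shifts at every scale.

\begin{lemma}\label{lem:rough}
Let $s<\infty$, and let $f$ be $\beta$-hard with $0<\beta<D-k$. There are maps $\zeta:\RR^d\to\RR^D$ supported in $[0,1]^d$ with arbitrarily small $C^s$ norm, and a set $G\subset[0,1]^d$ with $\Vol(G)\ge1/2$, such that for all $B\in\cB$ and $0<\epsilon\le1$,
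\begin{equation}\label{eq:G}
\Vol\{x\in G:\dist(f(x)+\zeta(x),B)\le\epsilon\}\le C\epsilon^\beta L(\epsilon)^{d+(2s+2)\beta}.
\end{equation}
The constant may depend on $\zeta$.
\end{lemma}

\begin{proof}
Let $R\ge5$ be an integer chosen below, and let $0<\tau\le\min(\delta,1/3)$. For $j\ge1$, put
$$h_j=R^{-j},\qquad\ell_j=\tau h_j^sj^{-2s-2}.$$
Then $\ell_{j+1}\le R^{-s}\ell_j$, $\sum_j\ell_j\le\delta$ and $3\ell_j\le h_j^s$. Let $\mathcal Q_j$ be the grid partition of $[0,1]^d$ into cubes of side $h_j$. For $Q\in\mathcal Q_j$, let $Q^\circ$ be the concentric cube of side $(1-1/(4dj^2))h_j$. Take a smooth $\psi_Q$ supported in the interior of $Q$, equal to $1$ on $Q^\circ$, with $\|\psi_Q\|_{C^s}\le C(j^2/h_j)^s$.

We will choose vectors $\xi_Q$ in the unit ball of $\RR^D$, and set
$$\zeta=\sum_{j\ge1}\ell_j\sum_{Q\in\mathcal Q_j}\xi_Q\psi_Q,\qquad G=\bigcap_{j\ge1}\ \bigcup_{Q\in\mathcal Q_j}Q^\circ.$$
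The $j$th term of $\zeta$ has $C^s$ norm at most $C\tau j^{-2}$, so $\|\zeta\|_{C^s}\le C\tau$. Also $\Vol(G)\ge1-\sum_j1/(4j^2)>1/2$. Define $f_0=f$, and $f_j=f_{j-1}+\ell_j\xi_Q$ on each $Q\in\mathcal Q_j$. On $G$ we have $\|f+\zeta-f_{j-1}\|\le2\ell_j$. Put
$$\mu_j=\sup_{B\in\cB}\Vol\{x\in[0,1]^d:\dist(f_{j-1}(x),B)\le3\ell_j\}.$$
We claim that, given $f_{j-1}$, the vectors at level $j$ can be chosen so that
\begin{equation}\label{eq:rec}
\mu_{j+1}\le2C_0R^{-s(D-k)}\mu_j+Cj^dh_j^{s\beta}.
\end{equation}
Here $C_0$ depends only on $\cB$, and $C$ may depend on $R$ and $\tau$ but not on $j$.

We first reduce to finitely many pieces. All possible values of $f_j$ lie in a fixed ball. Let $\Gamma$ be an $\ell_{j+1}$-net of this ball with at most $\exp(Cj)$ points. For $B\in\cB$, let $U_B$ be the union of the closed balls of radius $\ell_{j+1}$ about the points of $\Gamma$ within $4\ell_{j+1}$ of $B$. It contains every point of the fixed ball within $3\ell_{j+1}$ of $B$, and it lies within $5\ell_{j+1}$ of $B$. The neighborhoods of pieces form a family, so there are at most $\exp(C_1j)$ distinct sets $U_B$.

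Now draw the $\xi_Q$, $Q\in\mathcal Q_j$, independently and uniformly from the unit ball. For fixed $B$, the variables
$$X_Q=\Vol\{x\in Q:f_{j-1}(x)+\ell_j\xi_Q\in U_B\}$$
are independent. A point $x$ can contribute only if $\dist(f_{j-1}(x),B)\le3\ell_j$. On $Q$ we have $f_{j-1}=f+v$ for a constant $v$ with $\|v\|\le\delta$. So \eqref{eq:hard} with $\epsilon=h_j^s$ gives $X_Q\le H_j:=Cj^{d-1}h_j^{s\beta}$. By (T), each $x$ contributes with probability at most $C_0R^{-s(D-k)}$. Hence $X=\sum_QX_Q$ has $\EE X\le C_0R^{-s(D-k)}\mu_j$.

Since $\exp(t)\le1+2t$ on $[0,1]$, we have $\EE\exp(X/H_j)\le\exp(2\EE X/H_j)$. Thus
$$\Pr(X\ge2\EE X+tH_j)\le\exp(-t).$$
Take $t=C_1j+1$ and a union bound over the sets $U_B$. With positive probability none of these events occurs, which proves \eqref{eq:rec}.

As $\beta<D-k$, we can choose $R$ with $2C_0R^{-s(D-k)}\le R^{-s\beta}/2$. Then $u_j=\mu_jh_j^{-s\beta}$ satisfies $u_{j+1}\le u_j/2+Cj^d$, so $\mu_j\le Cj^dh_j^{s\beta}$. If $\ell_{j+1}<\epsilon\le\ell_j$, the left side of \eqref{eq:G} is at most $\mu_j$, while $j\le CL(\epsilon)$ and $h_j^s\le C\epsilon j^{2s+2}$. This proves \eqref{eq:G} for $\epsilon\le\ell_1$, and it is trivial for larger $\epsilon$.
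\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main} for $s<m$]
Approximate a given $C^s$ embedding by a smooth one. By Lemmas \ref{lem:sigma} and \ref{lem:jet}, after a further small perturbation it has a rescaled chart $f$ that is $\alpha$-hard. Condition \eqref{eq:budget} gives $\alpha\le d<D-k$. Replace $f$ by $f+\zeta$ as in Lemma \ref{lem:rough}. For small $\zeta$ the result is still an embedding. Since $\Vol(G)\ge1/2$ and $d+(2s+2)\alpha\le(2s+3)d$, the bound \eqref{eq:G} implies \eqref{eq:lower}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:mse}]
Both cases of Theorem \ref{thm:main} produce a subset of a chart, of volume at least $1/2$, in which each piece comes within $\epsilon$ of a part of volume at most $C\epsilon^\alpha L(\epsilon)^\kappa$. Take $\epsilon=c(K\log^\kappa K)^{-1/\alpha}$ with $c$ small. Then $K$ pieces come within $\epsilon$ of volume at most $1/4$. The remainder has $\rho$-measure bounded away from zero.
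\end{proof}

\subsection{Arbitrary codimension}

When \eqref{eq:budget} fails, a generic map may send many tuples into $Z$. We show that it cannot keep them close to $Z$ as the points move. The argument is in the spirit of the quantitative transversality theorems of \citet{YC}.

\begin{lemma}\label{lem:low}
Suppose $P<(m+1)(D-k)$. Let $f$ be a polynomial map of any degree, and let $\beta$ be rational with $0<\beta<\alpha/(1+\alpha)$. Then $f+u$ is $\beta$-hard for a dense set of $u\in\cF$.
\end{lemma}

\begin{proof}
The set
$$S=\big\{(u,\epsilon)\in\cF\times(0,1):\ b(E(f+u,B,y,\epsilon))\ge\epsilon^\beta\text{ for some }B,y\big\}$$
is semialgebraic. Its boundary $S'$ relative to $\cF\times(0,1)$ has dimension at most $\dim\cF$. So the set of $u_0$ with $(u_0,0)\in\overline{S'}$ has dimension less than $\dim\cF$. For any other $u_0$, there are a ball $U$ about $u_0$ and $\epsilon_0>0$ such that $U\times(0,\epsilon_0)$ is either disjoint from $S$ or contained in $S$. In the first case $f+u_0$ is $\beta$-hard by Lemma \ref{lem:b}, since $\cF$ contains the constants. We assume the second case and derive a contradiction.

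Choose a rational $\theta$ with $\beta/\alpha<\theta<1-\beta$, and let $\epsilon$ be small. For each $u\in U$, some $E=E(f+u,B,y,\epsilon)$ has volume at least $\epsilon^\beta$. Put $r=c\epsilon^\beta$ with $c$ small. By (T) applied to $\partial E$, the set $E'$ of points whose closed $r$-ball lies in $E$ has volume at least $\epsilon^\beta/2$. Since $\theta<1$ and $\theta\alpha>\beta$, Proposition \ref{prop:vol}, with $\epsilon^\theta$ in place of $\epsilon$, shows that $E'$ contains a tuple with $\eta>\epsilon^\theta$. So there is $\bx(u)\in[0,1]^{d(m+1)}$ such that
\begin{equation}\label{eq:choice}
\eta(\bx(u))>\epsilon^\theta,\qquad\dist\big((f+u)(\bx'),Z\big)\le\sqrt{m+1}\,\epsilon\quad\text{whenever }\|\bx'-\bx(u)\|\le r.
\end{equation}
Choose $\bx(u)$ semialgebraically in $(u,\epsilon)$.

We claim that $u\mapsto\bx(u)$ is $\Lambda$-Lipschitz on some ball of radius $1/\Lambda$ in $U$, with $\Lambda$ independent of $\epsilon$. Along each line parallel to an axis of $\cF$, each coordinate of $\bx(u)$ takes values in $[0,1]$ and is monotone on each of boundedly many intervals. So the norm of the derivative has integral at most $C$ over $U$. For large $\Lambda$, the set where the derivative exists and has norm at most $\Lambda$ therefore fills at least half of $U$. These sets form a family indexed by $\epsilon$. By (T) applied to their boundaries, each contains a ball of fixed radius. Increasing $\Lambda$ proves the claim.

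Let $u_1$ be the center of this ball, and put $\bx_1=\bx(u_1)$. If $\|u-u_1\|\le r/\Lambda$, then $\|\bx_1-\bx(u)\|\le r$. By \eqref{eq:choice}, the point $(f+u)(\bx_1)$ is then within $\sqrt{m+1}\,\epsilon$ of $Z$. As $u$ varies, these points cover a ball of radius $\epsilon^\theta r/\Lambda$ in $(\RR^D)^{m+1}$, because $\eta(\bx_1)>\epsilon^\theta$. By \eqref{eq:Z}, $Z$ has positive codimension. So (T) gives $\epsilon^{\theta+\beta}\le C\epsilon$, which is false for small $\epsilon$ since $\theta+\beta<1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:all}]
Proposition \ref{prop:upper} gives $e_s(P)\le\alpha$. Let $\cB$ have $P$ parameters and piece dimension $d$, so that $P<(m+1)(D-d)$. Let $\beta$ be rational with $0<\beta<\alpha/(1+\alpha)$. Take a smooth manifold that contains a flat cube, with affine parametrization $f$. By Lemma \ref{lem:low}, after adding a small polynomial multiplied by a cutoff function, we obtain a smooth manifold with a $\beta$-hard chart. If $s<\infty$, we also apply Lemma \ref{lem:rough}, which is allowed because $\beta<1\le D-d$. In either case we get a $C^s$ manifold with $N_\cB(\epsilon,M)\ge c\epsilon^{-\beta}L(\epsilon)^{-C}$. Hence $e_s(P)\ge\alpha/(1+\alpha)$. The last assertion follows from Theorem \ref{thm:values}(i).
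\end{proof}

\end{document}
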